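\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,xspace}

\newcommand{\BDLTL}{\textrm{BD-LTL}\xspace}
\newcommand{\NDLTL}{\textrm{ND-LTL}\xspace}
\newcommand{\FO}{\ensuremath{\mathrm{FO}^2({\sim},{<},{+1})}\xspace}
\newcommand{\U}{\operatorname{U}}
\renewcommand{\S}{\operatorname{S}}
\newcommand{\X}{\operatorname{X}}
\newcommand{\Y}{\operatorname{Y}}
\newcommand{\G}{\operatorname{G}}
\newcommand{\F}{\operatorname{F}}
\newcommand{\C}{\operatorname{C}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\pl}[1]{\mathit{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\up}{\mathrel{{+}{=}}}
\newcommand{\dn}{\mathrel{{-}{=}}}
\newcommand{\Loop}{\textbf{loop}\xspace}

\title{A Single Binary Key Makes BD-LTL and \FO Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The temporal logic ND-LTL navigates along tuples of data values whose attributes form a chain in a tree order. Its future and past fragments are decidable over finite data words. We show that they tolerate no proper constraint on any other tuple. Fix a downward-closed set of attributes that is not a chain and a language $L$, and require that the positions agreeing on these attributes spell a word of $L$. Then finite satisfiability is decidable if and only if $L$ merely restricts the alphabet. In particular, both one-way fragments of BD-LTL become undecidable under a single key, which only forbids a pair of values to occur twice. So does two-variable logic with order and successor on finite data words, under a key on the values at distance two. Behind these results is a theorem on Petri nets with named tokens: control state reachability is undecidable if no pair of tokens may meet twice.
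\end{abstract}

\section{Introduction}

An event in the trace of a program usually involves several objects or processes. Multi-attributed data words record their identities as values from an infinite domain, one per attribute. Several logics that follow one value at a time are decidable, by reduction to Petri nets. Examples are two-variable logic \FO~\cite{BDMSS11}, basic data LTL (\BDLTL)~\cite{KSZ10} and the logic of repeating values (LRV)~\cite{DFP16}. Following \emph{pairs} of values leads to undecidability~\cite{KSZ10,DFP16}.

Decker, Habermehl, Leucker and Thoma~\cite{DHLT14} found a decidable form of tuple navigation. Their logic \NDLTL arranges the attributes in a tree order and follows only tuples that lie on a branch. Its future fragment $\NDLTL^+$ and its past fragment $\NDLTL^-$ are decidable over finite words. This covers one-to-many relationships, such as that between a process and its subprocesses. It leaves open how much can be said about many-to-many relationships.

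The known undecidability results do not answer this question. They concern logics that can \emph{demand} that a pair occurs again, and such a pair acts as a pointer from one value to another. The most common constraint on a many-to-many relationship is a \emph{key}, which \emph{forbids} a pair to occur again. A key never asks two positions to share a value, and a fresh value can be paired with every other value. One may therefore hope that keys, or some other weak constraints, can be added to the decidable logics.

\paragraph{Contributions.}
All our results concern finite words. We consider the constraint that the positions agreeing on a set $K$ of attributes spell a word of a fixed language $L$. For every tree order, every downward-closed $K$ that is not a chain, and every $L$, regular or not, we prove that $\NDLTL^\pm$ remains decidable exactly if $L$ consists of all non-empty words over some subalphabet (Theorem~\ref{thm:dichotomy}). Hence the only downward-closed sets on which keys can be allowed are the chains, where \NDLTL expresses them already (Corollary~\ref{cor:keys}). For two incomparable attributes, one key takes $\BDLTL^\pm$ from \textsc{2ExpSpace}~\cite{DHLT14} to undecidability.

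We also show that \FO is undecidable over words with data values $d_0d_1\dots$ in which all pairs $(d_i,d_{i+2})$ are distinct (Theorem~\ref{thm:fo}).

Both results rest on \emph{token systems}. These are Petri nets with finite control whose tokens have names and can meet. We prove that control state reachability is undecidable when no pair may meet twice (Theorem~\ref{thm:tokens}). It follows that coverability is undecidable for population protocols with a leader in which any two agents interact at most once (Corollary~\ref{cor:protocols}).

The proof uses the pairs that have not yet met as a data structure. To give this structure a shape, the system has to use up quadratically many unwanted pairs. It has no zero test to check that it did so, and each remaining pair can be inspected only once. We use a graph with geometrically growing levels, called a \emph{ladder}, in which a constant fraction of the pairs remains available. A ladder can force quadratically many steps. This suffices to certify the construction of a ladder four times as large, which then takes over.

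\paragraph{Related Work.}
Niewerth and Schwentick~\cite{NS11} introduced keys on data words. They obtained decidability for two-variable logic with a key when the successor relation is available but the order is not. To our knowledge, the case with the order was not settled. Keys on a single value are expressible in LRV~\cite{DFP16}. Decker and Thoma~\cite{DT16} proved that Freeze LTL with quasi-ordered attributes is decidable exactly for tree-like orders, and remarked that the corresponding frontier had not been investigated for \NDLTL. Their undecidability result, like those in~\cite{KSZ10,DFP16,DHLT14}, is for a logic that can demand the repetition of a pair. The easy half of our Lemma~\ref{lem:pairs} is a variant of these pointer arguments.

We borrow three ideas from lower bounds for counter systems. Lipton~\cite{Lip76} builds a gadget of one size from gadgets of the previous size. Schnoebelen~\cite{Sch10} validates a weak computation by a weak inverse, and zero tests by a preserved budget. Czerwi\'nski et al.~\cite{CLLLM19} let one check force many loops to be iterated maximally. Recently, Danieli~\cite{Dan26} proved reachability undecidable for Petri nets with equality data, using credits to force a comparison of each new value with all earlier ones. That proof needs places to be empty at the end, and coverability is decidable in that model. Our systems have no such final test.

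\paragraph{Example.}
Consider a voting service with attributes $v$ for a voter and $m$ for a motion. Voters have to register, and votes are cast only on open motions:
\[
 \G\bigl(\pl{vote}\to\C^0_v(\top\S^=\pl{register})\bigr),\qquad
 \G\bigl(\pl{vote}\to\C^0_m(\neg\pl{close}\S^=\pl{open})\bigr).
\]
Both formulae belong to $\BDLTL^-$. The rule that nobody votes twice on the same motion is a key on $\{v,m\}$ for the voting events. It becomes expressible in $\NDLTL^-$ if we declare $m<v$, but then a voter can no longer be followed from one motion to another. By our results, no logic with decidable finite satisfiability effectively contains both $\BDLTL^-$ and this rule.

\section{Preliminaries}

\subsubsection{Data Words.}
Let $AP$ be a finite set of propositions, $A$ a finite set of attributes and $\Delta$ an infinite set of data values. A \emph{data word} is a finite non-empty sequence $(a_0,\vec d_0)(a_1,\vec d_1)\dots$ with $a_i\subseteq AP$ and $\vec d_i\colon A\to\Delta$. A \emph{tree order} is a partial order $(A,\le)$ in which every set $x^\downarrow=\{z\mid z\le x\}$ is a chain. If $x^\downarrow$ consists of $x_1<\dots<x_m$, the \emph{$x$-value} of position $i$ is the vector $(\vec d_i(x_1),\dots,\vec d_i(x_m))$.

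\subsubsection{Logics.}
\NDLTL~\cite{DHLT14} extends LTL, with operators $\X,\Y,\U,\S$, by formulae $\C^r_x\psi$. Such a formula stores the current $x$-value and evaluates $\psi$ at distance $r$. Within $\psi$, the atom $@z$ states that the stored vector is the current $z$-value. The operators $\X^=,\Y^=,\U^=,\S^=$ behave like those of LTL but see only the positions where $@z$ holds for some $z$. The fragment $\NDLTL^-$ omits $\X^=$ and $\U^=$, and $\NDLTL^+$ omits $\Y^=$ and $\S^=$. If all attributes are incomparable, these logics are \BDLTL and $\BDLTL^\pm$.

\begin{proposition}[\cite{DHLT14}]\label{prp:known}
Satisfiability of $\NDLTL^+$ and of $\NDLTL^-$ over finite data words is decidable.
\end{proposition}

Our reduction to $\NDLTL^-$ accesses data only through
\[
 \op{first}_x:=\C^0_x\neg\Y^=\top \qquad\text{and}\qquad
 \op{prev}_x(\varphi):=\C^0_x\Y^=(@x\land\varphi).
\]
The former implies that no earlier position has the same $x$-value. The latter implies that there is such a position and that the last one satisfies $\varphi$. The converse implications hold if different attributes use disjoint sets of data values.

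The logic \FO is interpreted over words with one attribute, whose values we write $d_0d_1\dots$. It has two variables ranging over positions, predicates for the labels, the order, the successor relation, and $i\sim j$ for $d_i=d_j$.

\subsubsection{Minsky Machines.}
A \emph{Minsky machine} $\mathcal M$ has finitely many states, among them $q_0\ne q_f$, and transitions $(q,\pl{op},i,q')$ with $\pl{op}\in\{\mathrm{inc},\mathrm{dec},\mathrm{zero}\}$ and $i\in\{1,2\}$. These act in the usual way on configurations $(q,m_1,m_2)$. The machine \emph{halts} if it can reach $q_f$ from $(q_0,0,0)$. This is undecidable~\cite{Min67}. We may assume that $q_f$ is entered only with both counters zero.

\section{Constraints on Tuples of Attributes}\label{sec:constraints}

Fix a tree order $(A,\le)$. In \NDLTL an attribute always comes with the smaller ones, so we consider downward-closed sets of attributes.

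\begin{definition}[Tuple constraint]
Let $K\subseteq A$ be non-empty and downward closed, let $\Gamma$ be a finite set of propositions, and let $L\subseteq\Gamma^+$. A data word \emph{satisfies $(K,L)$} if every position carries exactly one letter from $\Gamma$ and, for every position $i$, the letters at the positions $j$ with $\vec d_j|_K=\vec d_i|_K$ spell a word of $L$. The language $L$ is \emph{trivial} if $L=\Gamma_0^+$ for some, possibly empty, $\Gamma_0\subseteq\Gamma$.
\end{definition}

The \emph{key on $K$} is the constraint with $L=\Gamma=\{\gamma\}$ for a dedicated letter $\gamma$. It states that no two positions agree on $K$, and its language is not trivial.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a downward-closed set $K\subseteq A$ that is not a chain and a language $L\subseteq\Gamma^+$. It is decidable whether a given $\NDLTL^-$ formula has a finite model satisfying $(K,L)$ if and only if $L$ is trivial. The same holds for $\NDLTL^+$.
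\end{theorem}

A constraint with a trivial language is expressible in LTL, so Proposition~\ref{prp:known} gives one direction. Sections~\ref{sec:tokens} and~\ref{sec:logic} prove the other. A non-empty downward-closed chain has the form $x^\downarrow$. The key on it is expressed by $\G\neg\C^0_x\Y^=(\top\S^=@x)$, and also by $\G\neg\C^0_x\X^=(\top\U^=@x)$. This yields the following.

\begin{corollary}[Keys]\label{cor:keys}
Fix a family $\mathcal K$ of non-empty downward-closed subsets of $A$. Finite satisfiability of a given $\NDLTL^\pm$ formula under a given set of keys on members of $\mathcal K$ is decidable if and only if all members of $\mathcal K$ are chains. In particular, finite satisfiability of $\BDLTL^\pm$ with two attributes $x,y$ and the key on $\{x,y\}$ is undecidable.
\end{corollary}

\section{One-shot Reachability is Undecidable}\label{sec:tokens}

We first define token systems. We then give a program that builds a ladder and earns credit for doing so, and a program that uses a ladder to collect a prescribed amount of credit. Alternating the two simulates a Minsky machine.

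\subsection{Token Systems}

\begin{definition}[Token system]
A \emph{token system} is a finite automaton, with an initial state and target states, whose transitions are labeled by instructions over a finite set of \emph{places}. A configuration consists of a state, a finite set of \emph{tokens}, each lying in one place, and the set of ordered pairs of tokens that have \emph{met}. Initially there are no tokens. Besides $\op{skip}$, the instructions are:
\begin{itemize}
\item $\op{new}(p)$ creates a token in $p$.
\item $\op{move}(p,p')$ chooses a token in $p$ and puts it into $p'$.
\item $\op{meet}(p,p')$ chooses tokens $s$ in $p$ and $t$ in $p'$, and the pair $(s,t)$ meets.
\end{itemize}
An instruction blocks if it finds no token. A sequence of steps is \emph{one-shot} if no pair meets that has met before. \emph{One-shot reachability} asks for a one-shot run from the initial configuration to a target state.
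\end{definition}

Without the one-shot condition this is Petri net coverability, which is in \textsc{ExpSpace}~\cite{Rac78}.

We present token systems as nondeterministic programs. A \Loop repeats its body any number of times, possibly zero. An \emph{execution} of a program leads from its entry to its exit. Some places serve as \emph{counters}: $c\up1$ means $\op{new}(c)$ and $c\dn1$ means $\op{move}(c,\pl{bin})$, where $\pl{bin}$ is a place that no token leaves. Larger constants abbreviate repetition, and $c$ also denotes the number of tokens in $c$.

For Section~\ref{sec:fo} we also consider token systems \emph{with walks}. They have an instruction $\op{walk}(P_0,P_1,p,c)$ for sets $P_0,P_1$ of places. It chooses $m\ge1$ and tokens $t_0,\dots,t_m$, with $t_0$ in a place of $P_0$, with $t_1,\dots,t_{m-1}$ in places of $P_1$, and with $t_m$ in $p$. The pairs $(t_0,t_1),\dots,(t_{m-1},t_m)$ meet in turn, and $m$ is subtracted from the counter $c$.

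\subsection{Building Ladders}

For $0\le j\le n$, the \emph{type} of level $j$ at height $n$ consists of the \emph{residue} $j\bmod4$, the number $\min(j,3)$, and a flag \emph{last} that is set iff $j=n$. There are finitely many types. A type is even or odd according to its residue.

We use three disjoint sets of places, called \emph{banks} and indexed by $g\in\mathbb Z_3$. For each type $\tau$, bank $g$ contains the places $\pl{hand}_{g,\tau}$, $\pl{young}_{g,\tau}$ and $\pl{old}_{g,\tau}$. The last two are the \emph{resting places} of type $\tau$. Further places will be added to the banks below.

\begin{definition}[Ladder]
Bank $g$ \emph{holds a ladder of height $n$} if its tokens can be partitioned into levels $\Lambda_0,\dots,\Lambda_n$ such that
\begin{enumerate}[(i)]
\item $\Lambda_j$ consists of $2^j$ tokens, all in resting places of the type of level $j$, and
\item for $s\in\Lambda_i$ and $t\in\Lambda_j$, the pair $(s,t)$ has met iff $|i-j|\ge2$.
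\end{enumerate}
\end{definition}

In a one-shot continuation, two tokens of a ladder can thus meet only if their levels differ by at most one. Their residues then determine the difference.

For $I\subseteq\{0,1,2\}$, the program $\op{Build}_g(I)$ is given below. It pays one $\pl{permit}$ for each token of the ladder. For each level after level~$0$ it transfers one unit from a counter $c_i$ with $i\in I$ to a counter $c_i'$. The finite control stores only the type of $j$, and the types $\sigma$ are chosen anew at each use.

\begin{tabbing}
99\quad\=\quad\=\quad\=\kill
1\>$\pl{permit}\dn1$; $\op{new}(\pl{young}_{g,\tau_0})$; $\pl{cur}\up2$; $\pl{credit}\up4$\\
2\>\textbf{for} $j=1,2,\dots$\\
3\>\>guess whether level $j$ is last, and let $\tau$ be its type\\
4\>\>choose $i\in I$; $c_i\dn1$; $c_i'\up1$\\
5\>\>\Loop $\{\op{move}(\pl{young}_{g,\sigma},\pl{old}_{g,\sigma})$ for some $\sigma$ of residue $(j-2)\bmod 4\}$\\
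6\>\>\Loop\\
7\>\>\>$\pl{cur}\dn1$; $\pl{permit}\dn1$; $\op{new}(\pl{hand}_{g,\tau})$; $\pl{credit}\up6$\\
8\>\>\>\Loop $\{\op{meet}(\pl{hand}_{g,\tau},\pl{old}_{g,\sigma})$; $\pl{credit}\up3\}$\\
9\>\>\>\Loop $\{\op{meet}(\pl{old}_{g,\sigma},\pl{hand}_{g,\tau})$; $\pl{credit}\up3\}$\\
10\>\>\>$\op{move}(\pl{hand}_{g,\tau},\pl{young}_{g,\tau})$; \textbf{if} $j$ is not last \textbf{then} $\pl{nxt}\up2$\\
11\>\>\textbf{if} $j$ is last \textbf{then exit}\\
12\>\>\Loop $\{\pl{nxt}\dn1$; $\pl{cur}\up1\}$
\end{tabbing}

Here $\tau_0$ is the type of level $0$ when it is not last. Any loop may be left too early, but the full credit is earned only by a perfect construction.

\begin{lemma}[Building]\label{lem:build}
Let $h\ge1$. Start $\op{Build}_g(I)$ with bank $g$ empty, $\pl{cur}=\pl{nxt}=\pl{credit}=0$ and $\sum_{i\in I}c_i\le h$.
\begin{enumerate}[(1)]
\item Every one-shot execution ends with $\pl{credit}\le4^{h+1}$.
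\item If it ends with $\pl{credit}=4^{h+1}$, then initially $\sum_{i\in I}c_i=h$, and exactly $2^{h+1}-1$ permits are consumed. At the end $\pl{cur}=\pl{nxt}=0$, and bank $g$ holds a ladder of height $h$.
\item If initially $\sum_{i\in I}c_i=h$ and $\pl{permit}\ge2^{h+1}-1$, then some one-shot execution ends with $\pl{credit}=4^{h+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_0$ contain the bank token created in line~1, and $\Lambda_j$ those created in iteration $j$. Line~4 allows at most $h$ iterations. By induction, $\pl{cur}+\pl{nxt}\le2^j$ at the start of iteration $j$. Indeed, an iteration creates at most $\pl{cur}$ bank tokens, and each raises the sum by at most one. Hence $|\Lambda_j|\le2^j$.

In iteration $j$, line~5 finds only tokens of levels below $j$ and cannot move those of level $j-1$. So the places $\pl{old}_{g,\sigma}$ contain only tokens of levels at most $j-2$, of which there are at most $2^{j-1}-1$. A new token meets each of them at most once in each order. It therefore earns at most $6+6(2^{j-1}-1)=3\cdot2^j$, and the total credit is at most
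\[
 4+\sum_{j=1}^h2^j\cdot3\cdot2^j=4^{h+1}.
\]

Equality requires $h$ iterations and $|\Lambda_j|=2^j$ for all $j$. It also requires every token of $\Lambda_j$ to meet every token of $\Lambda_0\cup\dots\cup\Lambda_{j-2}$ in both orders. No other meetings occur and exactly level $h$ is flagged last, so the result is a ladder. Iteration $h$ starts with $\pl{cur}+\pl{nxt}\le2^h$, subtracts $2^h$ from this sum and adds nothing. This proves (2).

For (3), flag level $h$ as last and iterate every loop as often as the one-shot condition and the available tokens allow.\qed
\end{proof}

\subsection{Collecting Credit}\label{ssc:toll}

The credit for a ladder of height $n+2$ is $4^{n+3}=4^5\cdot4^{n-2}$. We use a ladder of height $n$ to check that it has been earned. Let $\op{tick}$ abbreviate $\pl{credit}\dn4^5$.

\begin{definition}[Toll]
A \emph{toll} consists of programs $\op{Toll}_g$ for $g\in\mathbb Z_3$. Apart from ticks, $\op{Toll}_g$ uses only bank $g$, the bin and some \emph{private} places outside the banks. It does not change the set of tokens in bank $g$. Whenever bank $g$ holds a ladder of even height $n\ge4$ and the private places are empty, the following hold.
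\begin{enumerate}[({T}1)]
\item Every one-shot execution performs at least $4^{n-2}$ ticks. If it performs exactly that many, it leaves the private places empty.
\item If $\pl{credit}=4^{n+3}$, there is a one-shot execution.
\end{enumerate}
\end{definition}

Our first toll has no private places. It adds to bank $g$ the places $\pl{act}_g$, $\pl{part}_g$, $\pl{done}_g$, and $\pl{on}_{g,\sigma}$ for each even type $\sigma$. To \emph{charge} a token is to move it from a resting place of an even type $\sigma$ to $\pl{on}_{g,\sigma}$. To \emph{discharge} it is to move it from $\pl{on}_{g,\sigma}$ to $\pl{old}_{g,\sigma}$. Either is done \emph{with a meeting} by routing the token through $\pl{part}_g$ and executing $\op{meet}(\pl{act}_g,\pl{part}_g)$ while it is there.

\begin{tabbing}
99\quad\=\quad\=(b)\ \=\quad\=\kill
1\>\Loop one of\\
2\>\>(a)\>$\op{tick}$; charge a token whose type is flagged last\\
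3\>\>(b)\>move a resting token of some odd residue $\rho$ to $\pl{act}_g$\\
4\>\>\>\Loop\\
5\>\>\>\>discharge $16$ tokens of residue $(\rho+1)\bmod4$, each with a meeting\\
6\>\>\>\>charge one token of residue $\rho-1$ with a meeting\\
7\>\>\>$\op{move}(\pl{act}_g,\pl{done}_g)$\\
8\>discharge a token of the type of level $2$
\end{tabbing}

\begin{lemma}\label{lem:toll}
These programs form a toll.
\end{lemma}

\begin{proof}
(T1) Give a charged token of level $j$ the weight $4^{n-j}$. Initially the total weight is zero, and each tick adds one. If the token in $\pl{act}_g$ has level $j$, the meetings force the tokens in line~5 to have level $j+1$ and the token in line~6 to have level $j-1$. As $16\cdot4^{n-j-1}=4^{n-j+1}$, lines 5 and~6 together preserve the weight. Line~8 needs weight at least $4^{n-2}$.

(T2) For even $j$ with $4\le j\le n$ we define a schedule $\op{fill}(j)$. It starts with all levels $\ge j$ uncharged, charges all of $\Lambda_j$, and leaves the higher levels uncharged. For $j=n$ it takes option (a) $2^n$ times. For $j<n$ it repeats the following four times: run $\op{fill}(j+2)$, then take option (b) with an unused token of $\Lambda_{j+1}$ and $2^{j-2}$ iterations. Each repetition discharges all $2^{j+2}$ tokens of $\Lambda_{j+2}$ and charges a quarter of $\Lambda_j$.

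The execution runs $\op{fill}(4)$, uses one token of $\Lambda_3$ to charge a token of $\Lambda_2$, and exits. In total $\op{fill}(j)$ is run $2^{j-4}$ times. Each run is followed by the use of one token of $\Lambda_{j-1}$, and there are enough of them. Every odd token is used at most once and has distinct partners, so the execution is one-shot. It performs $2^{n-4}\cdot2^n=4^{n-2}$ ticks.\qed
\end{proof}

\subsection{From Minsky Machines to Token Systems}\label{ssc:minsky}

Given a Minsky machine $\mathcal M$ and any toll, we construct a system $\mathcal T_{\mathcal M}$. It begins with
\[
 c_0\up4;\quad\pl{permit}\up31;\quad\op{Build}_0(\{0,1,2\});\quad\op{tick},
\]
creates seven tokens in a resting place of bank $2$, and enters the control state $(q_0,0)$. In a state $(q,g)$ it chooses a transition $(q,\pl{op},i,q')$ of $\mathcal M$, performs the following \emph{round}, and enters $(q',g+1)$.
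\begin{enumerate}[({R}1)]
\item \Loop $\{c_l'\dn1$; $c_l\up1$ for some $l\in\{0,1,2\}\}$; then $c_0\up2$. If $\pl{op}=\mathrm{inc}$, execute $c_0\dn1$; $c_i\up1$. If $\pl{op}=\mathrm{dec}$, execute $c_i\dn1$; $c_0\up1$.
\item $\pl{permit}\up15$; \Loop $\{$move a token of bank $g-1$ to the bin; $\pl{permit}\up16\}$.
\item $\op{Build}_{g+1}(I)$, where $I=\{0,1,2\}\setminus\{i\}$ if $\pl{op}=\mathrm{zero}$, and $I=\{0,1,2\}$ otherwise.
\item $\op{Toll}_g$.
\end{enumerate}
The target states are those of the form $(q_f,g)$.

Let $n\ge4$ be even. A configuration with state $(q,g)$ \emph{represents $(q,m_1,m_2)$ at height $n$} if
\begin{itemize}
\item bank $g$ holds a ladder of height $n$, bank $g+1$ is empty, and bank $g-1$ contains $2^{n-1}-1$ tokens,
\item $\pl{cur}$, $\pl{nxt}$, $\pl{credit}$, $\pl{permit}$ and all private places are empty, and
\item $c_1+c_1'=m_1$, $c_2+c_2'=m_2$ and $\sum_{l=0}^2(c_l+c_l')=n$.
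\end{itemize}

\begin{lemma}[Simulation]\label{lem:simulation}
For every toll, $\mathcal T_{\mathcal M}$ has a one-shot run to a target state iff $\mathcal M$ halts.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:build} with $h=4$, the initial part has a one-shot execution, and every such execution ends in a configuration representing $(q_0,0,0)$ at height $4$. Now let a configuration represent $(q,m_1,m_2)$ at height $n$. We show that the round for a transition has a one-shot execution iff the transition is enabled, and that the result then represents the successor at height $n+2$. The lemma follows by induction.

Consider a one-shot execution of the round. A decrement can pass (R1) only if $m_i>0$. After (R1), the sums $c_1+c_1'$ and $c_2+c_2'$ have their updated values, and $\sum_l(c_l+c_l')=n+2$. The remaining steps preserve these sums. By Lemma~\ref{lem:build} with $h=n+2$, step (R3) earns at most $4^{n+3}$. Steps (R1)--(R3) touch neither bank $g$ nor the private places. So by (T1), step (R4) spends at least $4^{n+3}$.

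Both bounds are therefore attained. Hence $\pl{credit}$ and the private places end up empty, and Lemma~\ref{lem:build}(2) has three consequences.
\begin{itemize}
\item Before (R3), all $n+2$ units lay in counters $c_l$ with $l\in I$. For a zero test this means $m_i=0$.
\item The number of permits consumed is $2^{n+3}-1=15+16(2^{n-1}-1)$. So (R2) has emptied bank $g-1=g+2$, and no permit is left.
\item Bank $g+1$ holds a ladder of height $n+2$, and $\pl{cur}=\pl{nxt}=0$.
\end{itemize}
Bank $g$ still contains $2^{n+1}-1$ tokens. Thus the transition is enabled and its successor is represented at height $n+2$.

Conversely, let the transition be enabled. Iterate the loops in (R1) and (R2) maximally, then apply Lemma~\ref{lem:build}(3) and (T2).\qed
\end{proof}

Lemmas~\ref{lem:toll} and~\ref{lem:simulation} give the main result of this section.

\begin{theorem}[Undecidability]\label{thm:tokens}
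One-shot reachability is undecidable for token systems without walks.
\end{theorem}

\section{Non-trivial Constraints Make $\NDLTL^\pm$ Undecidable}\label{sec:logic}

A non-trivial language need not bound how often a pair occurs. For instance, $L$ might contain all words over $\{\gamma\}$ except $\gamma\gamma$. We therefore first let the system itself exclude all repetitions but one.

\subsection{Two-phase Systems}

\begin{definition}
A token system without walks is \emph{two-phase} if its places are split into two sorts, $x$ and $y$, and its $\op{meet}$ instructions into \emph{early} and \emph{late} ones, such that:
\begin{enumerate}[(i)]
\item Moves preserve the sort. In every $\op{meet}(p,r)$, $p$ has sort $x$ and $r$ has sort $y$.
\item In every run, one-shot or not, a pair meets early at most once and late at most once. If it does both, the early meeting comes first.
\end{enumerate}
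\end{definition}

\begin{lemma}\label{lem:twophase}
From $\mathcal M$ one can compute a two-phase system that has a one-shot run to a target state iff $\mathcal M$ halts.
\end{lemma}

\begin{proof}
Take $\mathcal T_{\mathcal M}$ with the toll of Lemma~\ref{lem:toll}. Declare the meetings in $\op{Build}$ early and those in $\op{Toll}$ late. A \emph{session} is one execution of the whole loop in line~8 or line~9 of $\op{Build}$, or in line~4 of $\op{Toll}$. Its \emph{owner} is the unique token in $\pl{hand}_{g,\tau}$ or $\pl{act}_g$, respectively. Every meeting is between the owner of a session and another token, its partner.

Give every bank place $p$ a twin $\bar p$. For each meeting, move the partner to an auxiliary place, let it meet the owner there, and then move it to the twin of the place where it would have ended up. After each session insert a loop over the instructions $\op{move}(\bar p,p)$. These are the only instructions that take tokens from twins, so the partners within a session are now always distinct.

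Identifying $\bar p$ with $p$ turns a run of the new system to a target into such a run of the old system, with the same meetings. Conversely, a one-shot run of the old system has distinct partners in each session. It is simulated by emptying the twins after every session.

A pair $(s,t)$ can meet early only in a session of the younger token, directly after its creation. This is the session in line~8 if $s$ is younger, and the one in line~9 otherwise. The pair can meet late only afterwards, in a session of $s$ in $\op{Toll}$. There is at most one such session, since $\pl{done}_g$ is left only for the bin. This proves (ii).

Give sort $x$ to the places of odd type, to $\pl{act}_g$ and $\pl{done}_g$, and to the counters. Give sort $y$ to the places of even type and to $\pl{part}_g$. Twins inherit the sort, and each sort gets its own bin and auxiliary place. Then moves preserve sorts, and all late meetings have sorts $(x,y)$. By (ii), a pair with other sorts never meets twice. So the $\op{meet}$ instructions for such pairs can be replaced by $\op{skip}$, keeping the moves around them. This gives (i).\qed
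\end{proof}

\subsection{Pair Systems}

A \emph{pair system} over $\Gamma$ is a finite automaton with places of sorts $x$ and $y$, whose transitions are labeled $(p\to p',\,r\to r',\,\gamma)$. Such a transition moves an $x$-token from $p$ to $p'$ and a $y$-token from $r$ to $r'$, and \emph{writes} $\gamma\in\Gamma$ on this pair. The sources $p$ and $r$ may be $\bot$, in which case the token is created. A run is \emph{$L$-valid} if, for every pair that is written on, the word written on it belongs to $L$.

We use three abbreviations. Transitions labeled $\op{skip}$ are eliminated like $\epsilon$-transitions. A word from $\Gamma^+$ is written on one pair by a chain of transitions through new states and new places. Finally, a single token is created or moved \emph{with padding $w$} by writing $w$ on it together with a new token of the other sort, which goes to a bin.

\begin{lemma}\label{lem:pairs}
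For every non-trivial $L\subseteq\Gamma^+$, it is undecidable whether a pair system has a non-empty $L$-valid run to a target state.
\end{lemma}

\begin{proof}
Suppose that, for all $u,v\in\Gamma^+$, we have $uv\in L$ iff both $u$ and $v$ are in $L$. Then $L=(L\cap\Gamma)^+$ is trivial. So one of the following cases applies.

\emph{Case 1: $u,v\in L$ and $uv\notin L$.} Take the system of Lemma~\ref{lem:twophase}. Perform $\op{new}$ and $\op{move}$ with padding $u$. Replace $\op{meet}(p,r)$ by $(p\to p,\,r\to r,\,u)$ if it is early and by $(p\to p,\,r\to r,\,v)$ if it is late. In a run to a target, the word written on a pair is $u$, $v$ or $uv$. It is $uv$ exactly if the pair meets twice. So the $L$-valid runs correspond to the one-shot runs.

\emph{Case 2: $uv\in L$, but $u\notin L$ or $v\notin L$.} We represent each counter of $\mathcal M$ by a stack of tokens of alternating sorts. Its bottom token is created initially with padding $uv$. The place of a stack token records its counter, its sort, whether it is the top and whether it is the bottom. The control state stores the places of the two top tokens.

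An increment creates a new top token, demotes the old top, and writes $u$ on these two. A zero test checks that the top is the bottom. A decrement requires that the top $s$ is not the bottom. It moves $s$ to a bin, promotes some token $t'$ of the same stack and the other sort, and writes $v$ on these two. Call it \emph{correct} if $t'$ is the token $t$ directly below $s$.

A run whose decrements are all correct simulates $\mathcal M$. If $\mathcal M$ halts, it does so with both counters zero. The corresponding run then writes $uv$ on every pair that it uses, so it is $L$-valid.

Conversely, consider the first incorrect decrement of a run. Until then, only neighbors in a stack and padding pairs have been written on. So after this step the pair formed by $s$ and $t$ carries $u$, and the pair formed by $s$ and $t'$ carries $v$. These words are final, because $s$ is in the bin. One of them is not in $L$, so the run is not $L$-valid.\qed
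\end{proof}

\subsection{From Pair Systems to $\NDLTL^\pm$}

We now complete the proof of Theorem~\ref{thm:dichotomy}. Let $L$ be non-trivial. The set $K$ has two distinct maximal elements, since otherwise it would be a chain of the form $z^\downarrow$. Call them $x$ and $y$. Given a pair system, use its transitions as propositions and let $\Phi$ be the conjunction of the following $\NDLTL^-$ formulae.
\begin{itemize}
\item An LTL formula states that every position carries exactly one transition and exactly the letter that this transition writes. It also states that the transitions form a path from the initial state to a target.
\item For each transition $\delta$ with $x$-source $\bot$, take $\G(\delta\to\op{first}_x)$. If the $x$-source is a place $p$, take $\G(\delta\to\op{prev}_x(\varphi_p))$, where $\varphi_p$ is the disjunction of the transitions that put their $x$-token into $p$. Do the same for $y$.
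\item For each $z\in K\setminus\{x,y\}$, take $\G(\Y\top\to\op{prev}_z(\top))$.
\end{itemize}

In a model of $\Phi$, the last item makes every attribute in $K\setminus\{x,y\}$ constant. Hence two positions agree on $K$ iff they have the same $x$-value and the same $y$-value. Taking the $x$-values and the $y$-values as tokens of the two sorts yields a run to a target. It is $L$-valid if the model satisfies $(K,L)$.

Conversely, take a non-empty $L$-valid run to a target. Put the names of the moved tokens into $x$ and $y$, keep all other attributes constant, and let different attributes use disjoint sets of values. By maximality, neither $x$ nor $y$ lies below another element of $K$. So the resulting word satisfies $\Phi$ and $(K,L)$. Lemma~\ref{lem:pairs} now gives undecidability for $\NDLTL^-$.

For $\NDLTL^+$, apply this construction to the reversal of $L$, which is also non-trivial. Let $\Phi'$ result from $\Phi$ by exchanging past and future operators. The models of $\F(\neg\X\top\land\Phi')$ are the reversed models of $\Phi$. This proves Theorem~\ref{thm:dichotomy}.\qed

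\medskip
Lemma~\ref{lem:pairs} also applies to \emph{population protocols}~\cite{AADFP06}, in which two finite-state agents interact by rules $(e_1,e_2)\to(e_1',e_2')$. Initially there is one leader, and any number of agents are in the state $\pl{idle}$. \emph{Coverability} asks whether some agent can reach a given set of states, for some number of agents. It is decidable~\cite{GS92}. Appendix~\ref{apx:protocols} derives the following.

\begin{corollary}\label{cor:protocols}
Coverability is undecidable for population protocols with a leader if any two agents may interact at most once.
\end{corollary}

\section{Two-variable Logic with a Key is Undecidable}\label{sec:fo}

The toll of Section~\ref{ssc:toll} charges and discharges a token many times. The formula $\Phi$ tracks this by inspecting the previous occurrence of a value, and \FO has no predicate for that. It can, however, track tokens that never return to a place. Call a token system \emph{acyclic} if the graph on its places with an edge for each $\op{move}$ instruction has no cycle.

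\subsection{An Acyclic Toll}

We replace charges by \emph{coins}, which are tokens that are created and spent once. The toll proceeds in stages, in which four coins are exchanged for a new one. To make coins expire, each coin meets a \emph{seal} when it is created. To be spent, it has to meet all seals that are active. A walk down the ladder checks that no active seal was omitted.

We drop the index $g$. The bank receives the places $\pl{cand}$, $\pl{goal}$, $\pl{former}$ and the seal places $Z_0,Z_1,Z_2$. The seals in $Z_2$ are the active ones. The private places are $\pl{mint}$, $\pl{purse}$, $\pl{audit}$ and a counter $k$. Let $P_0$ be the set of resting places flagged last, and let $P_1$ consist of all resting places and $\pl{former}$. The control state stores the type of the token in $\pl{goal}$, whose residue we call $\rho$. There are three subroutines.

\begin{tabbing}
$\op{Shift}(e)$:\quad\=\kill
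$\op{Shift}(e)$:\>move a resting token of residue $(\rho-e)\bmod4$ to $\pl{cand}$;\\
\>$\op{meet}(\pl{cand},\pl{goal})$; $\op{move}(\pl{goal},\pl{former})$; $\op{move}(\pl{cand},\pl{goal})$\\[0.5ex]
$\op{Mint}(p)$:\>$\op{new}(\pl{mint})$; $\op{meet}(\pl{mint},p)$; $\op{move}(\pl{mint},\pl{purse})$\\[0.5ex]
$\op{Spend}$:\>\Loop $\{\op{Shift}(0)\}$; $\op{move}(\pl{purse},\pl{audit})$;\\
\>\Loop $\{\op{meet}(\pl{audit},Z_2)$; $k\up1\}$;\\
\>$\op{walk}(P_0,P_1,\pl{goal},k)$; $\op{move}(\pl{audit},\pl{bin})$
\end{tabbing}

The toll is the following program.

\begin{tabbing}
99\quad\=\quad\=\kill
1\>move one token from $P_0$ to each of $Z_2$, $Z_1$, $Z_0$ and $\pl{goal}$; $\op{Shift}(1)$\\
2\>\Loop $\{\op{tick}$; $\op{Mint}(Z_1)\}$\\
3\>\Loop one of\\
4\>\>(a) $\op{Spend}$ four times; $\op{Mint}(Z_0)$\\
5\>\>(b) $\op{Shift}(1)$; $\op{move}(Z_1,Z_2)$; $\op{move}(Z_0,Z_1)$; move a token from $P_0$ to $Z_0$\\
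6\>require that the goal has the type of level $1$; $\op{Spend}$
\end{tabbing}

\begin{lemma}\label{lem:acyclic}
These programs form a toll for which $\mathcal T_{\mathcal M}$ is acyclic.
\end{lemma}

\begin{proof}
In each bank, all moves go forward in the list $\pl{hand}$, $\pl{young}$, $\pl{old}$, $\pl{cand}$, $\pl{goal}$, $\pl{former}$, $Z_0$, $Z_1$, $Z_2$, $\pl{bin}$. Coins pass from $\pl{mint}$ through $\pl{purse}$ and $\pl{audit}$ to the bin, and counter tokens go directly to the bin. So the system is acyclic.

For (T1), let stage $1$ begin after line~1, and let each execution of line~5 begin the next stage. Because of its meeting, $\op{Shift}(e)$ lowers the level of the goal by exactly $e$. Number the seals $z_1,z_2,\dots$ in the order in which they are taken. In stage $j$ the goal has level $n-j$, the place $Z_2$ contains $z_1,\dots,z_j$, the place $Z_1$ contains $z_{j+1}$, and $Z_0$ contains $z_{j+2}$.

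A coin has \emph{grade} $i$ if it met $z_{i+1}$ when it was minted. Line~2 mints coins of grade $1$, and line~4 in stage $j$ mints coins of grade $j+1$.

Consider a call of $\op{Spend}$ in stage $j$ that starts with $k=0$. The coin can meet each active seal at most once. So the call raises $k$ to at most $j$, and to at most $j-1$ if the grade of the coin is below $j$. The walk leads from level $n$ to level $n-j$ and changes the level by at most one per step. It therefore subtracts at least $j$. Hence the coin has grade at least $j$, and the call ends with $k=0$. By induction this holds for every call.

Give a coin of grade $i$ the value $4^{i-1}$. Each tick adds value $1$ to the purse. In stage $j$, line~4 removes at least $4\cdot4^{j-1}$ and adds $4^j$. Line~6 takes place in stage $n-1$ and removes at least $4^{n-2}$. So there are at least $4^{n-2}$ ticks. If there are exactly that many, no coin remains.

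The schedule for (T2) is given in Appendix~\ref{apx:schedule}.\qed
\end{proof}

\subsection{From Acyclic Systems to \FO}

\begin{theorem}\label{thm:fo}
It is undecidable whether a given \FO sentence has a finite model in which the map $i\mapsto(d_i,d_{i+2})$ is injective.
\end{theorem}

\begin{proof}
Take $\mathcal T_{\mathcal M}$ with the toll of Lemma~\ref{lem:acyclic}. We encode a run by a word in which each position carries a token and an \emph{action}. The action creates the token in $p$, moves it from $p$ to $p'$, or reads it in $p$. A \emph{dummy} position creates a token in the bin.

Each instruction becomes a block. The block of $\op{skip}$ is empty, and those of $\op{new}$ and $\op{move}$ have one position. The block of a meeting $(s,t)$ reads $s$, has a dummy, and reads $t$. The block of a walk reads $t_0,\dots,t_m$, with one position between any two reads that moves a token from $k$ to the bin. Every block is followed by two dummies.

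The action sequences obtained from control paths to a target form a regular language. We label the positions with the transitions of a finite automaton for it. A two-variable sentence with successor then states that the labels form an accepting path. We add two conditions, both expressible with two variables, $<$ and $\sim$.
\begin{enumerate}[({F}1)]
\item A creation has no earlier position with the same value.
\item A position that reads in $p$ or leaves $p$ has an earlier position with the same value that enters $p$, by creation or by a move. It has no earlier position with the same value that leaves $p$.
\end{enumerate}

Every encoded run satisfies these conditions, since by acyclicity no token re-enters a place. Conversely, a word satisfying the sentence encodes a run, by induction on its positions: the only place that a token has entered and not left is its current place.

Each meeting is the pair $(d_i,d_{i+2})$ for an index $i$ of its own. So injectivity makes the run one-shot. For the converse, take the encoding of a one-shot run. A pair $(d_i,d_{i+2})$ involving a dummy is unique, as a dummy value occurs only once. Any other pair lies within one block. It is either a meeting or consists of two counter tokens removed by a walk. Counter tokens never meet and are removed at most once, so all these pairs are distinct. Lemma~\ref{lem:simulation} completes the proof.\qed
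\end{proof}

On reversed words, (F1) and (F2) only ask whether a value recurs at a later position with certain labels. The operator $x\approx\langle\varphi?\rangle x$ of LRV~\cite{DFP16} expresses this. The LRV formula $\G(\X\X\top\to y\approx\X^2x)$ makes a second attribute $y$ hold the value of $x$ two steps ahead, and at the last two positions $y$ can be fresh.

\begin{corollary}
Finite satisfiability of LRV under the key on two attributes $x,y$ is undecidable.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AADFP06}
Angluin, D., Aspnes, J., Diamadi, Z., Fischer, M.J., Peralta, R.: Computation in networks of passively mobile finite-state sensors. Distributed Computing 18(4) (2006)

\bibitem{BDMSS11}
Boja\'nczyk, M., David, C., Muscholl, A., Schwentick, T., Segoufin, L.: Two-variable logic on data words. ACM Trans. Comput. Log. 12(4) (2011)

\bibitem{CLLLM19}
Czerwi\'nski, W., Lasota, S., Lazi\'c, R., Leroux, J., Mazowiecki, F.: The reachability problem for Petri nets is not elementary. In: STOC (2019)

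\bibitem{Dan26}
Danieli, Y.: Shuffles of data words and reachability of data VASS. arXiv:2612.20758 (2026)

\bibitem{DHLT14}
Decker, N., Habermehl, P., Leucker, M., Thoma, D.: Ordered navigation on multi-attributed data words. In: CONCUR (2014). arXiv:1404.6064

\bibitem{DT16}
Decker, N., Thoma, D.: On Freeze LTL with ordered attributes. In: FoSSaCS (2016). arXiv:1504.06355

\bibitem{DFP16}
Demri, S., Figueira, D., Praveen, M.: Reasoning about data repetitions with counter systems. Log. Methods Comput. Sci. 12(3) (2016). arXiv:1604.02887

\bibitem{GS92}
German, S.M., Sistla, A.P.: Reasoning about systems with many processes. J. ACM 39(3) (1992)

\bibitem{KSZ10}
Kara, A., Schwentick, T., Zeume, T.: Temporal logics on words with multiple data values. In: FSTTCS (2010). arXiv:1010.1139

\bibitem{Lip76}
Lipton, R.J.: The reachability problem requires exponential space. Tech. Rep.~62, Yale University (1976)

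\bibitem{Min67}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{NS11}
Niewerth, M., Schwentick, T.: Two-variable logic and key constraints on data words. In: ICDT, pp. 138--149 (2011)

\bibitem{Rac78}
Rackoff, C.: The covering and boundedness problems for vector addition systems. Theor. Comput. Sci. 6 (1978)

\bibitem{Sch10}
Schnoebelen, P.: Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In: MFCS (2010)

\end{thebibliography}

\appendix

\section{Population Protocols}\label{apx:protocols}

\begin{proof}[Corollary~\ref{cor:protocols}]
We reduce from Lemma~\ref{lem:pairs} with $L=\Gamma=\{\gamma\}$. The agents' states are the control states and places of the pair system, the states $\pl{idle}$ and $\pl{dead}$, and two states $\delta_1,\delta_2$ for each transition $\delta$. The leader starts in the initial control state. Reading $\bot$ as $\pl{idle}$, a transition $\delta$ from $q$ to $q'$ with label $(p\to p',\,r\to r',\,\gamma)$ yields the rules
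\[
 (q,p)\to(\pl{dead},\delta_1),\qquad(\delta_1,r)\to(p',\delta_2),\qquad(\delta_2,\pl{idle})\to(r',q').
\]
Exactly one agent is in a control state or in a state $\delta_i$ at any time. So the rules fire in such triples, and with enough idle agents they simulate precisely the runs of the pair system.

An agent that leaves $\pl{idle}$ becomes an $x$-token, a $y$-token or a carrier of the control state, and never takes another of these roles. A carrier interacts at most once with a $y$-token and at most once with an $x$-token. Hence two agents interact twice iff the simulated run writes twice on some pair.\qed
\end{proof}

\section{A Schedule for the Acyclic Toll}\label{apx:schedule}

\begin{proof}[Lemma~\ref{lem:acyclic}, property (T2)]
Mint $4^{n-2}$ coins in line~2. In stage $j\le n-2$, exchange all $4^{n-1-j}$ coins of grade $j$. In stage $n-1$, spend the one remaining coin. A coin of grade $j$ meets $z_{j+1}$ when it is minted and $z_1,\dots,z_j$ when it is spent, so no meeting with a seal is repeated.

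For each $i$ with $1\le i\le n-1$ we need $4^{i-1}$ walks from level $n$ to level $i$. Number all walks by $r=0,1,\dots$ in order of increasing final level. A walk that visits level $i\le n-1$ then has a number
\[
 r<\sum_{l=1}^i4^{l-1}<4^i .
\]
Identify $\Lambda_i$ with $\{0,\dots,2^i-1\}$. Let $v_i(r)$ be the number formed by the binary digits of $r$ whose positions are congruent to $i$ modulo $2$. If $r<4^i$, then $v_i(r)<2^i$. Walk $r$ descends one level per step and visits the token $v_i(r)$ on level $i$. The pair $(v_{i+1}(r),v_i(r))$ determines $r$, so no two walks use the same pair.

All walks have $r<4^{n-1}$, and thus $v_n(r)<2^{n-1}$. The other half of $\Lambda_n$ provides the first goal and the seals $z_1,\dots,z_{n+1}$. This is possible because $n+2\le2^{n-1}$ for $n\ge4$.

Within a stage, perform the walks grouped by their last token. The $\op{Shift}(1)$ that opens the stage selects the last token of the first group, and one $\op{Shift}(0)$ leads from each group to the next. Each token becomes the goal at most once, so it is still resting when it is selected. The inner tokens of a walk lie in resting places or in $\pl{former}$, as required.

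The meetings in calls of $\op{Shift}$ have pairwise distinct first components. In each of them the level of the first token is at most that of the second, whereas in a walk it is greater. Finally, all meetings in walks and shifts are between equal or adjacent levels, so these pairs have not met before. The execution is therefore one-shot, and it performs $4^{n-2}$ ticks.\qed
\end{proof}

\end{document}
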